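# Complete independence-based causal structure learning without faithfulness, in polynomial time for graphs with few cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** When adjacency faithfulness fails, causal graphs with different skeletons can explain the same independencies. The Adjacency Conservative PC algorithm of Lemeire et al. aims at a superset of these graphs, assuming minimality, triangle faithfulness and a restriction on pseudo-independent relations. We give an algorithm that determines the set exactly. It needs no restriction on pseudo-independent or deterministic relations, and triangle faithfulness is optional. For graphs on $n$ variables with in-degree at most $k$ and at most $r$ independent cycles in the skeleton, it finds a sparsest member and all possible parent sets in time $n^{O(k+r)}$, and lists the members with the same delay. Every test involves at most $4(k+r)$ variables. Only the semigraphoid axioms are used. When background knowledge is part of the input, the dependence of the exponent on $r$ is optimal up to a logarithmic factor under the Exponential Time Hypothesis.

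*Keywords:* Causality; Bayesian networks; Structure learning; Faithfulness; Deterministic relations

## 1. Introduction

The PC algorithm [2] reads a Conditional Independence (CI) between two variables as the absence of an edge. This reading is justified by *adjacency faithfulness* [3]. The condition can fail through parity-like mechanisms, cancelling paths and deterministic relations. The CIs may then leave the skeleton undecided, and a learning algorithm should report all the graphs that remain possible.

Lemeire et al. [1] proposed the Adjacency Conservative PC algorithm (ACPC) for this purpose. Their main theorem [1, Theorem 6] states that its output describes a set of graphs containing the true one. The hypotheses are causal sufficiency, minimality, triangle faithfulness and their Assumption 1, by which a single other parent reveals each pseudo-independent relation. They note that the algorithm is not complete, and they prove no bound on its running time. Later methods that dispense with Assumption 1 examine all conditioning sets [5] or search through the orderings of the variables [6, 7].

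We improve the theorem in three respects.

1. **Weaker assumptions.** Assumption 1 is dropped. Triangle faithfulness may be imposed fully, for small conditioning sets only, or not at all. The distribution need not be positive.
2. **Completeness.** The output describes exactly the graphs that satisfy the assumptions. Every reported ambiguity comes with graphs that exhibit it.
3. **Efficiency.** The running time is polynomial, and the tests have bounded size, once the in-degree, the number of independent cycles and the order of the triangle tests are bounded. The out-degree and the number of faithfulness violations are unrestricted.

Exhaustive search would achieve the first two points. The contribution is to achieve them together with the third. We know of no earlier polynomial-time method that finds even one graph of this class for an arbitrary distribution. We also show that the theorem of [1], as stated, fails on an example with four variables.

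Section 2 fixes the terminology and Section 3 defines the equivalence class. Section 4 develops the decomposition on which the algorithm rests, and Section 5 considers finite samples. The algorithm and the main theorem appear in Section 6, followed by lower bounds in Section 7 and related work in Section 8. The longer proofs are collected in Appendix A.

## 2. Independence-based causal structure learning

We assume causal sufficiency throughout.

### 2.1. DAGs and independencies

Let $P$ be a distribution over a set $V$ of $n$ variables. Small letters denote variables and capitals denote sets. In a statement $A\perp B\mid S$, members of $S$ that occur in $A$ or $B$ are ignored. We use only the *semigraphoid* axioms, which hold for every distribution:

- *Symmetry:* $A\perp B\mid S$ implies $B\perp A\mid S$.
- *Decomposition:* $A\perp B\cup C\mid S$ implies $A\perp B\mid S$.
- *Weak union:* $A\perp B\cup C\mid S$ implies $A\perp B\mid S\cup C$.
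- *Contraction:* $A\perp B\mid S\cup C$ and $A\perp C\mid S$ imply $A\perp B\cup C\mid S$.

A Directed Acyclic Graph (DAG) on a subset of $V$ is *Markovian* if, in some topological order,
$$v\perp \mathrm{pred}(v)\mid \mathrm{pa}(v)\quad\text{for every } v. \tag{1}$$
Here $\mathrm{pred}(v)$ denotes the predecessors of $v$ and $\mathrm{pa}(v)$ its parents. A set is *ancestral* if it contains the parents of its members. The subgraph of $G$ induced on $C$ is written $G[C]$.

Two standard facts are needed. In any semigraphoid, every $d$-separation of a Markovian DAG is a CI [8]. Separation in the moral graph implies $d$-separation [9]. It follows that (1) holds in every topological order, and that disjoint ancestral sets are independent.

The words *connected*, *component* and *tree* refer to the skeleton. The *cycle rank* of a DAG is the number of edges, minus the number of vertices, plus the number of components. It is the least number of edges whose deletion leaves a forest. Polytrees have cycle rank zero.

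### 2.2. Minimality and triangle faithfulness

A parent set $\Pi$ is *minimal* for $v$ if $v\not\perp u\mid\Pi\setminus\{u\}$ for every $u\in\Pi$. A DAG is minimal if all its parent sets are. This is the definition used in [1].

**Definition 1 ($q$-faithful triangle).** A triangle of a DAG is *$q$-faithful* if the following holds for each labelling $x,y,z$ of its vertices and each $S\subseteq V\setminus\{x,z\}$ with $|S|<q$. We have $x\not\perp z\mid S$ whenever $y$ is a collider on $\langle x,y,z\rangle$ and $y\in S$, and whenever $y$ is a non-collider and $y\notin S$.

For $q=0$ nothing is required. Requiring all triangles to be $(n-1)$-faithful is triangle faithfulness [4].

## 3. Ambiguities following from unfaithfulness

### 3.1. An ambiguity that ACPC misses

Let $a$ be a fair bit. Obtain $b$ from $a$, and $u$ from $b$, by independent flips of probability $1/4$. Put $u'=u$. The chain $a\to b\to u\to u'$ is Markovian, and so is the DAG
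$$H:\qquad u\to a\to b,\qquad u\to u'\to b.$$
The graph $H$ is minimal and has no triangles. Its only pseudo-independent relation in the sense of [1, Definition 3] is $u'\to b$. Since $u'\not\perp b\mid a$, Assumption 1 holds. So $H$ satisfies all hypotheses of [1, Theorem 6].

ACPC finds $a\perp u\mid b$, and adding $u'$ to the conditioning set does not restore the dependence. It then tests whether $\{b\}$ is a genuine separation set, using the four conditions of [1, Theorem 5]. The variables $a$ and $b$ are dependent given every set. Also $b\not\perp u$ and $b\not\perp u\mid a$. The remaining candidate is $b\perp u\mid\{a,u'\}$, but this CI is not strict, and $u'$ is not a genuine separation variable. So the test is passed, the edge between $a$ and $u$ is removed, and $H$ is lost.

The two explanations have different numbers of edges. They are therefore not related by exchanges of equivalent edges or equivalent v-structures.

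### 3.2. The equivalence class

Background knowledge is given by a list $L(v)$ of permitted parent sets for each variable. Lists can express required edges, forbidden edges and temporal order. Without background knowledge, all parent sets are permitted.

**Definition 2 (Equivalence class).** The class $\mathcal E=\mathcal E(k,r,q,L)$ consists of the minimal Markovian DAGs on $V$ with in-degree at most $k$, cycle rank at most $r$, only $q$-faithful triangles, and $\mathrm{pa}(v)\in L(v)$ for all $v$.

**Definition 3 (Complete pattern).** The *complete pattern* of $\mathcal E$ gives, for each variable, the parent sets it has in members of $\mathcal E$. For each pair and triple of variables, it gives the subgraphs that members induce on them. Every item is accompanied by a member in which it occurs.

The pattern thus decides, for each edge, orientation and v-structure, whether it is present in all, some or none of the members.

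## 4. Atoms and pendants

Without faithfulness, a CI between two variables says little. We use instead CIs that separate a set from all the remaining variables.

### 4.1. Atoms

**Definition 4 (Shielding).** Let $A$ and $S$ be disjoint subsets of $U\subseteq V$. Then $S$ *shields* $A$ within $U$ if $A\perp U\setminus A\mid S$. An *$S$-atom* is a minimal nonempty set shielded by $S$.

**Lemma 1.** *The following hold within any $U$.*

*(a) The $S$-atoms partition $U\setminus S$, and the sets shielded by $S$ are the unions of $S$-atoms.*

*(b) If $S'$ shields $B$, $B\cap S=\emptyset$ and $B\perp S'\mid S$, then $S$ shields $B$. The last hypothesis is automatic when $S'\subseteq S$.*

*(c) If $S$ shields $A$, and $B\subseteq A$ is shielded by a set disjoint from $A$, then $S$ shields $B$. Hence two sets that shield $A$ have the same atoms inside $A$.*

Atoms can be found with small tests.

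**Lemma 2.** *Suppose that some Markovian DAG on $V$ has in-degree at most $k$ and cycle rank at most $r$. Given $S$, call a nonempty set $X\subseteq V\setminus S$ linked if $|X|\le k+r+1$ and $X$ cannot be split into two nonempty parts that are independent given $S$. Then the $S$-atoms within $V$ are the components of the hypergraph of linked sets.*

Lemmas 1(a) and 2 are semigraphoid versions of ideas from junction tree learning [10, 11].

### 4.2. Domains and pendants

The algorithm solves subproblems on two kinds of *domain*. The first kind is an $\emptyset$-atom $V_0$ within $V$. The second kind is a set $B\cup\{h\}\subseteq V_0$ with a distinguished variable $h$, where $B$ is an $\{h\}$-atom within $V$. There are at most $n^2+n$ domains. For the first kind we put $B=V_0$.

**Lemma 3.** *A domain $U$ cannot be split into two nonempty independent parts. For $S\subseteq U$, a subset of $B$ is shielded by $S$ within $U$ if and only if it is shielded by $S$ within $V$.*

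The atoms within a domain are therefore known from those within $V$: every atom is a subset of $B$, except possibly one that contains $h$.

Suppose that some parent sets have been declared *allowed* for each variable.

**Definition 5 (Pendant).** A domain $B\cup\{h\}$ gives a *pendant* $(B,h)$ if it carries a Markovian DAG that is a tree, in which $h$ has no parents and all variables of $B$ have allowed parent sets. Such a DAG is a *recipe* for the pendant.

A recipe can be *attached* to any Markovian DAG on a set $C$ that contains $h$ and avoids $B$. Since $B\perp C\mid h$, weak union and contraction show that the result is Markovian. Attaching adds as many edges as vertices. It creates no triangle and no edge between old vertices.

## 5. Finite sample case

The algorithm will use only CI statements on at most $t$ variables, where $t$ depends on $k$, $r$ and $q$ alone. Suppose each variable takes at most $\ell$ values. Measure the strength of a dependence by
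$$\max_{a,b,s}\;|P(a,b,s)P(s)-P(a,s)P(b,s)|,$$
where $a,b,s$ range over the values of the three sets. Suppose that every nonzero strength on at most $t$ variables is at least $\gamma$.

There are at most $(1+n\ell)^t$ relevant marginal probabilities. By Hoeffding's inequality,
$$\frac{32}{\gamma^2}\,\ln\frac{2(1+n\ell)^t}{\delta}$$
independent observations suffice to estimate them all with error below $\gamma/8$, with probability at least $1-\delta$. Every strength is then estimated with error below $\gamma/2$, so the threshold $\gamma/2$ answers all tests correctly. The gap condition excludes very weak dependencies, but it permits any number of unfaithful independencies.

## 6. The exact conservative search algorithm

Two partial graphs with the same interface to the remaining variables may cover different sets of variables. A variable determined by the interface, for example, may lie on either side of it. There can be exponentially many such choices. We show that one partial graph per interface is enough, provided that everything it leaves out belongs to a few marked atoms or can be supplied later by pendants.

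Fix a domain $U$. Shielding and atoms now refer to $U$. In a domain $B\cup\{h\}$, the only parent set allowed for $h$ is the empty one. Choose $\min(2,|U|)$ variables of $U$ as *anchors*, including $h$ if there is one.

A pendant $(B',h')$ is *usable* if $B'\cup\{h'\}\subseteq U$ and $B'$ contains no anchor. Its domain is then smaller than $U$. Let $\mathrm{cl}_S(X)$ be the smallest superset of $X$ with the following property: if it contains $h'$, the pendant $(B',h')$ is usable and $B'$ is an $S$-atom, then it contains $B'$.

A *fragment* is a Markovian DAG on a nonempty subset of $U$, with allowed parent sets and only $q$-faithful triangles. Its *excess* is its number of edges minus its number of vertices. A fragment on all of $U$ is a *solution*. To *saturate* a fragment is to attach usable pendants, in any order, until none can be attached.

**Definition 6 (Signature).** Put $w=2(k+r)$. A *signature* $(S,\pi,T)$ consists of disjoint sets $S,T\subseteq U$, each of size at most $w$, and a partition $\pi$ of $S$. Let $[T]$ be the union of the $S$-atoms that meet $T$. A fragment on $C$ *fits* the signature if

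- (F1) $S\subseteq C$ and $S$ shields $U\setminus C$;
- (F2) no edge of the fragment joins two different classes of $\pi$;
- (F3) $U\setminus C\subseteq \mathrm{cl}_S(S\cup[T])$.

The fragments that fit the empty signature are exactly the solutions.

---

**Algorithm 1.** Search on a domain $U$

The table holds at most one fragment per signature and is initially empty. To *offer* a fragment, saturate it. Then store it under every signature that it fits whose entry is empty or has larger excess.

**T1** Offer every fragment with one vertex.

**T2** Repeat the following until a full pass leaves the table unchanged.

- *Add.* Take each entry, say on $C$ with signature $(S,\pi,T)$, each $v\in U\setminus C$, and each allowed parent set $\Pi\subseteq S$ of $v$ with $v\perp S\mid\Pi$. Add $v$ with parents $\Pi$. Offer the result if its triangles are $q$-faithful.
- *Merge.* Take each two entries on disjoint sets whose signatures $(S_1,\pi_1,T_1)$ and $(S_2,\pi_2,T_2)$ satisfy $S_1\perp S_2$. Offer their disjoint union.

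**T3** Return the entry of the empty signature, if there is one.

---

**Algorithm 2.** Exact Conservative Search (ECS)

**S1** Compute the minimal parent sets of size at most $k$, the $q$-faithful triangles, and the $S$-atoms for all $|S|\le w$.

**S2** For each $\emptyset$-atom $V_0$, each $Z\subseteq V_0$ with $|Z|\le2r$, and each set $\Gamma$ of at most $3r$ directed edges inside $Z$:

- **a** Allow $\Pi$ for $v$ if $\Pi\in L(v)$, $|\Pi|\le k$, $\Pi$ is minimal for $v$, and every edge that it creates inside $Z$ belongs to $\Gamma$.
- **b** Run Algorithm 1 on the domains $B\cup\{h\}\subseteq V_0$ in order of increasing size. Whenever it returns a tree, record that tree as the recipe of $(B,h)$ for the current $Z$ and $\Gamma$.
- **c** Run Algorithm 1 on $V_0$.

**S3** For each $V_0$, select a solution from S2c with the fewest edges. If these all exist and their union has cycle rank at most $r$, return the union. Otherwise report that $\mathcal E$ is empty.

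**S4** For each candidate item of the complete pattern, restrict the lists so as to force that item, and repeat S2 and S3.

---

**Theorem 1 (Correctness and completeness of ECS).** *Let $k\ge1$ and $r,q\ge0$. Let $P$ be any distribution that has a Markovian DAG on $V$ with in-degree at most $k$ and cycle rank at most $r$. For all lists $L$:*

1. *ECS returns a member of $\mathcal E$ with the fewest edges, or correctly reports that there is none.*
2. *ECS returns the complete pattern of $\mathcal E$.*
3. *The members of $\mathcal E$ can be listed without repetition, with delay $n^{O(k+r)}$.*

*ECS takes time $n^{O(k+r)}$, plus $n^{q+O(1)}$ once for the triangles. Every CI test involves at most $\max\{4(k+r),\,q+1\}$ variables.*

The proof is given in Appendix A. Informally, we follow the construction of an arbitrary member of $\mathcal E$ through its ancestral sets. Once the trees hanging from such a set are included, it has few outgoing edges and hence a signature. The stored fragment may cover other variables than the ancestral set does, but we show that it can always be continued at no greater cost.

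If the true DAG satisfies the assumptions in Definition 2, it belongs to $\mathcal E$. No procedure that is correct under these assumptions can exclude a member, since each member satisfies them together with $P$. For $k=q=n-1$, $r=n^2$ and unrestricted lists, the assumptions are those of [1, Theorem 6] without Assumption 1.

Small values of $q$ already give the usual answer in the faithful case, by the argument of [4]. Let $P$ be faithful to a DAG $G$ of in-degree at most $k$, and let $q\ge k+1$. Every member of $\mathcal E$ contains the skeleton of $G$. The endpoints of each unshielded triple of $G$ have a separating set of size at most $k$. By the Markov condition or by $q$-faithfulness, the triple has the same collider status in the member. The restriction of the member to the skeleton of $G$ is thus Markov equivalent to $G$, and by minimality it is the whole member.

## 7. Limits of efficient learning

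The next theorem concerns the problem solved by ECS, with the lists as part of the input.

**Theorem 2.** *Consider deciding whether $\mathcal E$ is nonempty, for $k=2$ and distributions that have a Markovian tree and whose CIs can be decided in polynomial time.*

*(a) Unless the Exponential Time Hypothesis (ETH) fails, this cannot be done in time $f(r)\,n^{o(r/\log r)}$ for any computable $f$, even for $q=0$.*

*(b) For $q\ge1$ and unrestricted $r$, the problem is NP-hard. This holds even if the lists force every member to have a vertex whose deletion leaves components of at most seven vertices.*

The proof is given in Appendix A. By part (b), the cycle rank in Theorem 1 cannot be replaced by the treewidth or by the size of the largest biconnected component, unless P = NP.

## 8. Related work

The closest work is that of Lemeire et al. [1], who introduced the aim of representing ambiguities of the skeleton. Spirtes and Zhang [5] gave the Very Conservative SGS algorithm, which is sound under minimality and triangle faithfulness. It examines all conditioning sets and may leave identifiable non-adjacencies unconfirmed. They ask whether such algorithms admit the efficiency measures of PC.

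The sparsest permutation method [6] searches all orderings. Hourican et al. [7] target the full family of compatible DAGs for strictly positive distributions, also by a search over orderings. Markov blankets can be learned under assumptions that admit interactions of bounded order [14, 15]. For deterministic relations, Li et al. [16] combine greedy search with exact search around the deterministic variables. None of these works determines the equivalence class in polynomial time for arbitrary distributions.

Trees of in-degree one can be learned without faithfulness [17]. The polytree methods of [18–20] place further conditions on the distribution. Choo et al. [21] avoid such conditions when the skeleton is given. Their guarantee concerns approximation of the distribution and, unlike Section 5, needs no gap.

Optimizing a score over polytrees is NP-hard [22]; see [23, 24] for refinements. Theorem 1 avoids this obstacle by using the exact independencies. A CI oracle and a bound on the in-degree are not enough in general [25]. Other tractable cases require a sparse graph that contains all candidate edges [26, 27]. No such graph need exist here: for $n$ copies of one non-constant variable, every spanning tree is the skeleton of a member of $\mathcal E$.

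Splitting the variables into independent parts given a small set, and assembling the parts by dynamic programming, is due to Narasimhan and Bilmes [10]. Finding the parts from small subsets is due to Chechetka and Guestrin [11]. Both construct one undirected junction tree. The signatures and the exchange argument of this paper are what allow us to control parent sets, orientations, triangles and the number of edges.

## 9. Conclusions

For causal graphs with bounded in-degree and few cycles, the ambiguity left by the independencies can be determined exactly, in polynomial time and with small tests. No classification of the violations of faithfulness is needed.

The polynomial has high degree, and we have not evaluated the algorithm experimentally. The lower bounds use background knowledge. We leave open whether they hold without it.

## Appendix A. Proofs

### A.1. Atoms

**Proof of Lemma 1.** (a) By symmetry, the shielded sets are closed under complement in $U\setminus S$. Let $S$ shield $A$ and $B$. Shielding of $A$ gives $A\cap B\perp U\setminus A\mid S\cup(A\setminus B)$. Shielding of $B$ gives $A\cap B\perp A\setminus B\mid S$. By contraction, $S$ shields $A\cap B$. The shielded sets thus form a Boolean algebra.

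(b) Weak union gives $B\perp U\setminus B\mid S\cup S'$. Contract this with $B\perp S'\mid S$.

(c) If $S'$ is disjoint from $A$, then $B\perp S'\mid S$ by decomposition. Apply (b). □

**Proof of Lemma 2.** A linked set lies inside one atom. It therefore suffices to show that $S$ shields each component $A$ of the hypergraph. Put $B=V\setminus(A\cup S)$.

Let $X\subseteq V\setminus S$ with $|X|\le k+r+1$. Every $S$-atom within $X\cup S$ is linked, because the parts of an independent split would themselves be shielded, by weak union and contraction. So $X\cap A$ is a union of such atoms, and
$$X\cap A\perp X\cap B\mid S. \tag{2}$$

Delete at most $r$ edges from the given DAG to obtain a forest. The moral graph of the result is chordal, with cliques of size at most $k+1$. Join the tails of the deleted edges to all other vertices. This gives a chordal graph that contains the original moral graph and has cliques of size at most $k+r+1$.

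Order $V\setminus S$ so that the earlier neighbours $N(v)$ of each $v$ form a clique. Then $N(v)\cup S$ separates $v$ from its other predecessors. Indeed, on a shortest path avoiding this set, the interior vertices come after $v$, and the latest of them could be bypassed. Hence $v\perp\mathrm{pred}(v)\mid N(v)\cup S$.

We proceed by induction along the order. Let $A'$ and $B'$ be the predecessors of $v$ in $A$ and $B$, and assume $A'\perp B'\mid S$. Suppose $v\in A$; the other case is symmetric. Equation (2) for $X=N(v)\cup\{v\}$ gives
$$v\perp N(v)\cap B\mid (N(v)\cap A)\cup S.$$
Contraction gives $v\perp\mathrm{pred}(v)\mid(N(v)\cap A)\cup S$, and so $v\perp B'\mid A'\cup S$. Another contraction gives $A'\cup\{v\}\perp B'\mid S$. At the end of the order we have $A\perp B\mid S$. □

**Proof of Lemma 3.** The set $U\setminus B$ shields $B$ within $V$. For $A\subseteq B$, weak union gives $A\perp V\setminus U\mid U\setminus A$. The second claim follows by contraction in one direction and decomposition in the other.

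If $U$ had an independent split, one part would lie in $B$. It would be shielded by $\emptyset$ within $V$, although it is a nonempty proper subset of the atom $V_0$. □

### A.2. Atoms in a solution

**Lemma 4.** *If a minimal DAG has vertex set $A\cup B$, where $A$ and $B$ are disjoint and independent, then no edge joins $A$ and $B$.*

**Proof.** For such an edge $u\to v$, decomposition and weak union give $v\perp u\mid\mathrm{pa}(v)\setminus\{u\}$. □

Consequently, the components of a minimal Markovian DAG on $V$ are the $\emptyset$-atoms. By Lemma 3, every solution on a domain is connected.

Fix a solution $G$ on a domain $U$. For $X\subseteq U$ put
$$e(X)=\sum_{v\in X}\bigl(|\mathrm{pa}_G(v)|-1\bigr).$$
For an ancestral set $C$, this is the excess of $G[C]$. The *boundary* $\partial C$ consists of the members of $C$ that have a child outside $C$.

**Lemma 5.** *Let $C$ be nonempty and ancestral, let $D=U\setminus C$, and let $\partial C\subseteq S\subseteq C$. Then $S$ shields $D$. Every $S$-atom $A\subseteq D$ is connected in $G$ and has $e(A)\ge0$. If $e(A)=0$ and $A$ contains no anchor, then exactly one edge enters $A$, say from $h$, and $(A,h)$ is a usable pendant.*

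**Proof.** The set $S$ separates $D$ from $C\setminus S$ in the moral graph, so it shields $D$.

Take a topological order that starts with $C$, and let $v\in A$. Since $S$ shields $A$ and $S\subseteq\mathrm{pred}(v)$, we have $v\perp U\setminus A\mid\mathrm{pred}(v)$. Contraction with (1) gives
$$v\perp (U\setminus A)\cup\mathrm{pred}(v)\mid\mathrm{pa}_G(v). \tag{3}$$
So we obtain a Markovian DAG by taking a complete DAG on $U\setminus A$ and then adding the variables of $A$ with their parents in $G$.

Let $A_0$ be a component of $G[A]$, and let $R$ be the set of its parents outside $A$. By moral separation in the new DAG, $R$ shields $A_0$. By Lemma 1(c), $S$ shields $A_0$, so $A_0=A$. Since $A\ne U$, Lemma 3 gives $R\neq\emptyset$.

There are thus at least $|A|-1$ edges inside $A$ and at least one entering edge, so $e(A)\ge0$. In the case of equality, $G[A]$ is a tree, exactly one edge enters it, and $R=\{h\}$. By Lemma 1(c), $A$ is an $\{h\}$-atom. If $A$ contains no anchor, it is also an $\{h\}$-atom within $V$, by Lemma 3. By (3), its parent sets in $G$ form a recipe. □

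### A.3. Completeness of the search

Fix a topological order of $G$. Let $Z_G$ be the set of variables that, for some $v$, are parents of $v$ and lie in the same component of $G[\mathrm{pred}(v)]$ as another parent of $v$.

When $v$ is added to its predecessors, a component containing $m\ge2$ of its parents raises the cycle rank by $m-1\ge m/2$. Hence $|Z_G|$ is at most twice the cycle rank of $G$.

**Lemma 6.** *Suppose that $G$ has cycle rank at most $r$, that a recipe is available for every usable pendant, and that every edge inside $Z_G$ created by an allowed parent set is an edge of $G$. Then Algorithm 1 returns a solution with no more edges than $G$.*

**Proof.** Call a nonempty set $W$ a *branch* if it contains no anchor, induces a tree, and is joined to the rest of $G$ by exactly one edge, which points into $W$. Each branch is the side of a bridge away from a fixed anchor, so two branches are nested or disjoint.

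Let $K$ be the set of variables that lie in no branch. It is nonempty, connected and ancestral, and every maximal branch is entered from $K$. For ancestral $J\subseteq K$, let $J^+$ be the union of $J$ and the maximal branches entered from $J$. Then $J^+$ is ancestral and has as many components as $J$. Also $K^+=U$.

Let $C$ be nonempty and ancestral. Put $D=U\setminus C$ and $S=\partial C$, and let $\pi$ partition $S$ according to the components of $G[C]$. A fragment on $C'$ *represents* $C$ if it satisfies (F1) and (F2) for $S$ and $\pi$, and
$$U\setminus C'\subseteq\mathrm{cl}_S(S\cup D). \tag{4}$$
Call $C$ *served* if some offered fragment, after saturation, represents $C$ and has excess at most $e(C)$. It suffices to show that $U$ is served.

**(1) Signatures.** *Let $C=J^+$, where $J\subseteq K$ is nonempty and ancestral with at most $k$ components. Then there is a signature $(S,\pi,T)$ that is fitted by exactly the fragments representing $C$.*

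We have $e(U)\le r-1$ and $e(C)\ge-k$, so $e(D)\le k+r-1$.

Each component $W$ of $G[D]$ has $e(W)\ge0$ and is entered by at most $e(W)+1$ edges. Suppose that $e(W)=0$ and that $W$ contains no anchor. Then $W$ is a branch. The maximal branch containing it is connected and disjoint from $C$, so it equals $W$. It is entered from $C\cap K=J$, which contradicts $W\subseteq D$. Thus at most two components have $e(W)=0$, and
$$|S|\le 2e(D)+2\le w.$$

Put into $T$ one variable from each $S$-atom $A\subseteq D$ that has $e(A)>0$ or contains an anchor. By Lemma 5, this uses at most $k+r+1$ variables. Every other atom in $D$ is a usable pendant whose single entering edge comes from $S$ or from another atom in $D$.

Following these edges backwards, we reach $S$, reach an atom that meets $T$, or enter a cycle of atoms. Atoms are connected, so distinct cycles of atoms give vertex-disjoint cycles in the skeleton. There are at most $r$ of them. Add one variable from each to $T$.

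Now $|T|\le k+2r+1\le w$ and $\mathrm{cl}_S(S\cup[T])=\mathrm{cl}_S(S\cup D)$. This proves the claim.

If such a set $C$ is served, the final table entry of this signature represents $C$ and has excess at most $e(C)$. We call it the *witness* of $C$. The last pass of T2 applies Add and Merge to the witnesses.

**(2) Saturation.** *Let $C$ be nonempty and ancestral, with $D$ and $S$ as above. Suppose that a fragment on $C'$ and a set $S^*$ satisfy*
$$S\subseteq S^*\subseteq C\cap C',\qquad S^*\text{ shields }U\setminus C',\qquad U\setminus C'\subseteq\mathrm{cl}_{S^*}(S^*\cup D). \tag{5}$$
*Then the saturated fragment satisfies (F1) for $S$, and (4).*

By Lemma 1(c), $S^*$ shields each pendant as it is attached. It therefore shields the set $D'$ that remains uncovered after saturation. Each $S^*$-atom is thus either fully covered or fully uncovered.

No further pendant can be attached, so $\mathrm{cl}_{S^*}(S^*)$ is covered. Each step of the closure depends on a single variable, so the closure of a union is the union of the closures. Hence $D'\subseteq\mathrm{cl}_{S^*}(D)$.

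We show by induction that every $S^*$-atom in $\mathrm{cl}_{S^*}(D)$ is an $S$-atom. For atoms in $D$ this follows from Lemma 1(c), since both sets shield $D$. Suppose that $(B,h)$ is added to the closure, where $h$ lies in an atom $A$ already treated. Since $S$ shields $A$, we have $B\perp h\mid S$. By Lemma 1(b), $S$ shields $B$. By Lemma 1(c), $B$ is an $S$-atom.

So $D'$ is a union of $S$-atoms and lies in $\mathrm{cl}_S(D)$, as required.

**(3) The induction.** We prove that $J^+$ is served for every nonempty, connected, ancestral $J\subseteq K$, by induction on $|J|$.

Let $v$ be the last variable of $J$, and let $J_1,\dots,J_j$ be the components of $J\setminus\{v\}$. Each is ancestral and contains a parent of $v$, so $j\le k$. Each $J_i^+$ is served by induction. Put $N=J_1^+\cup\dots\cup J_j^+$. Then $J^+$ consists of $N$, the variable $v$, and the maximal branches entered from $v$. These branches have $e=0$, so
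$$e(J^+)=e(N)+|\mathrm{pa}_G(v)|-1. \tag{6}$$

Let $W$ be one of these branches. Let $S^*\subseteq N\cup\{v\}$ contain $v$ and $\partial(N\cup\{v\})$. By moral separation $\{v\}$ shields $W$, so $S^*$ does too. Apply Lemma 5 to $N\cup\{v\}$. Since $e(W)=0$, all $S^*$-atoms in $W$ have $e=0$ and are usable pendants. They form no cycle, since $W$ induces a tree. Therefore
$$W\subseteq\mathrm{cl}_{S^*}(\{v\}). \tag{7}$$

If $j=0$, then by (7) the one-vertex fragment on $v$ satisfies (5) for $C=J^+$ and $S^*=\{v\}$. Condition (F2) is vacuous for a connected $C$. By (6) and step (2), $J^+$ is served.

Now let $j\ge1$. Call a nonempty union of sets $J_i^+$ a *part*. Step (1) applies to every part.

**(4) The atom of $v$.** *If $C_1$ is a part, the $\partial C_1$-atom $A_1$ that contains $v$ also contains $N\setminus C_1$.*

Put $Y=N\setminus(C_1\cup A_1)$. The atom $A_1$ is disjoint from $C_1$ and is shielded by it, so $Y\perp A_1\mid C_1$. The sets $C_1$ and $N\setminus C_1$ are disjoint and ancestral, so $Y\perp C_1$. By contraction, $Y\perp A_1\cup C_1$. The DAG $G[N\cup\{v\}]$ is connected and minimal, so Lemma 4 gives $Y=\emptyset$.

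**(5) Merging.** *Let $C_1,C_2$ be disjoint served parts whose witnesses, on $C_1'$ and $C_2'$, do not contain $v$. Then $C=C_1\cup C_2$ is served.*

Put $S_i=\partial C_i$, $S^*=S_1\cup S_2=\partial C$ and $D=U\setminus C$. The parts are independent, so $S_1\perp S_2$. Since $v\notin C_1'$, the whole atom $A_1$ avoids $C_1'$. Step (4) gives $C_2\cap C_1'=\emptyset$. Likewise $C_1\cap C_2'=\emptyset$.

We first show that $I=C_1'\cap C_2'$ is empty. Each set $C_i'\setminus S_i$ is shielded by $S_i$ and is disjoint from $S^*$, so it is shielded by $S^*$. The intersection of these two sets is $I$. Hence $S^*$ shields $I$, and by Lemma 1(c) so does $S_1$.

From $S_1\perp C_2'\mid S_2$ and $S_1\perp S_2$ we get $S_1\perp C_2'$, and so $I\perp S_1$. By Lemma 1(b), the empty set shields $I$. Since $v\notin I$, Lemma 3 gives $I=\emptyset$.

Merge therefore offers the union of the two witnesses. This union has excess at most $e(C)$ and satisfies (F2). By Lemma 1(a), its uncovered set is shielded by $S^*$.

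It remains to check the last condition of (5). Let $x$ be uncovered and outside $D$, say $x\in C_1\setminus S_1$. By (4) for the first witness, $x$ is reached by a chain of usable pendants starting at some $h\in S_1\cup C_2\cup D$. In a shortest chain, all the atoms lie in $C_1\setminus S_1$. Both $S_1$ and $S^*$ shield this set, so these atoms are $S^*$-atoms.

If $h\in C_2$, the first pendant is independent of $h$. By Lemma 1(b) it is then shielded by the empty set, contrary to Lemma 3. So $h\in S^*\cup D$, and (5) holds. Saturation preserves (F2), so step (2) shows that $C$ is served.

**(6) Adding $v$.** Merge the sets $J_i^+$ one at a time for as long as step (5) applies. We arrive at a served part $C_1$, with boundary $S_1$ and a witness on $C_1'$, for which one of two cases holds.

*Case A: $v\in C_1'$.* Keep the witness and put $C'=C_1'$. By step (4), it contains $N\setminus C_1$. Since $G[J^+]$ is connected, it has at least $|J^+\setminus C_1|$ edges outside $G[C_1]$. The excess of the witness is thus at most $e(C_1)\le e(J^+)$.

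*Case B: $C_1=N$ and $v\notin C_1'$.* We have $\mathrm{pa}_G(v)\subseteq S_1$ and $v\perp S_1\mid\mathrm{pa}_G(v)$. Add $v$ with these parents, and put $C'=C_1'\cup\{v\}$. By (6), the excess is at most $e(J^+)$.

In Case B, a new triangle consists of $v$ and two parents that are adjacent in the witness. By (F2) these parents lie in the same $J_i$, so both belong to $Z_G$. By hypothesis, the directed edge between them is an edge of $G$. The triangle is therefore a triangle of $G$ and is $q$-faithful. So Add offers this fragment.

In both cases put
$$C=J^+,\qquad D=U\setminus C,\qquad S^*=S_1\cup(N\setminus C_1)\cup\{v\}.$$
Then $\partial C\subseteq S^*\subseteq C\cap C'$. By (F1) for the witness and weak union, $S^*$ shields $U\setminus C'$.

The set $S_1\cup(U\setminus C_1)$ consists of $S^*$, $D$ and the maximal branches entered from $v$. By (7), it lies in $\mathrm{cl}_{S^*}(S^*\cup D)$. The $S_1$-atoms outside this set lie in $C_1\setminus S_1$, and they are $S^*$-atoms by Lemma 1(b) and (c). Hence
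$$U\setminus C'\subseteq\mathrm{cl}_{S_1}\bigl(S_1\cup(U\setminus C_1)\bigr)\subseteq\mathrm{cl}_{S^*}(S^*\cup D).$$
This establishes (5). Condition (F2) is vacuous because $C$ is connected. By step (2), $J^+$ is served.

The induction is complete. Taking $J=K$ shows that $U$ is served. □

### A.4. Proof of Theorem 1 (Correctness and completeness of ECS)

*Every stored graph is a fragment.* Attaching a pendant preserves fragments, by Section 4.2.

For Add, (F1) gives $v\perp C\mid S$. Contraction with $v\perp S\mid\Pi$ gives $v\perp C\mid\Pi$, so the new DAG is Markovian. Its parent set and triangles are checked explicitly.

For Merge, let the entries be on $C_1$ and $C_2$. Condition (F1) gives $S_1\perp C_2\mid S_2$ and $C_1\perp C_2\mid S_1$. Together with $S_1\perp S_2$, two contractions give $C_1\perp C_2$. The disjoint union is therefore Markovian.

*All pendants are found.* Fix $Z$ and $\Gamma$, and use induction on the size of the domain. A recipe is a solution $G$ of cycle rank zero, so $Z_G=\emptyset$. The usable pendants have smaller domains and have already been found. By Lemma 6, the search returns a solution with no more edges than the recipe. Solutions are connected, so it is a tree.

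*Part 1.* Any graph returned in S3 is a union of solutions on mutually independent sets and has cycle rank at most $r$. It therefore belongs to $\mathcal E$.

Conversely, take a member of $\mathcal E$, and let $G$ be its component on an atom $V_0$. Then $|Z_G|\le2r$, and $G[Z_G]$ has at most $|Z_G|+r\le3r$ edges. One round of S2 takes $Z=Z_G$ and lets $\Gamma$ be the edge set of $G[Z_G]$. In that round $G$ is a solution and Lemma 6 applies. The union in S3 thus has no more edges than the chosen member, and it has the same components. So its cycle rank is at most $r$ and it is returned. The member was arbitrary, so the returned graph has the fewest edges.

*Part 2.* Forcing a parent set, or an induced subgraph on two or three variables, is a restriction of the lists. There are $n^{O(k)}$ candidate items. Part 1 decides each of them and supplies a member when there is one.

*Part 3.* Fix the parent sets one variable at a time, by backtracking. Continue with a choice only if Part 1 finds a member that respects all choices so far. The leaves of this search are exactly the members, each reached once. Consecutive leaves are separated by $n^{O(k)}$ calls.

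*Running time.* There are $n^{O(r)}$ pairs $(Z,\Gamma)$, $O(n^2)$ domains and $n^{O(w)}$ signatures. The excess is an integer between $-n$ and $kn$, so each entry changes $O(kn)$ times. Both the number of passes and the cost of a pass are therefore $n^{O(k+r)}$. By Lemmas 2 and 3, the atoms are computed within the same bound. The triangles need $n^{q+O(1)}$ tests.

*Size of the tests.* A test for atoms involves at most $w+k+r+1\le4(k+r)$ variables. The tests for minimality, Add and Merge involve at most $2w=4(k+r)$ variables. The tests for triangles involve at most $q+1$. □

### A.5. Proof of Theorem 2 (Lower bounds)

Choose a prime $p$ with $n\le p\le2n$, and let $\alpha,\beta$ be independent and uniform on $\mathbb F_p$. One variable is $z=(\alpha,\beta)$. The others, called *scalars*, are $\alpha+i\beta$ for distinct values of $i$.

Any two scalars are independent and determine all variables. So every pair of scalars is a minimal parent set for any third variable, and $\{z\}$ is a minimal parent set for each scalar. The star directed away from $z$ is Markovian. CIs are decided by rank computations.

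(a) In Partitioned Subgraph Isomorphism, we are given a pattern graph with $\nu$ vertices, $m$ edges and no isolated vertices. We are also given a host graph on $M$ vertices, divided into $\nu$ classes. We must choose one vertex per class so that every pattern edge is realized. Under ETH, this cannot be decided in time $f(\text{pattern})\,M^{o(m/\log m)}$ [12].

Take scalars $s,s',c_1,\dots,c_m,d_1,\dots,d_m$, and one scalar for each host vertex. Write $d_0=s$. The lists are as follows.

- The variables $s$ and $s'$ have no parents.
- A host vertex has parent set $\{s,s'\}$ or $\{z\}$.
- The parents of $c_i$ are the ends of a host edge between the two classes of the $i$th pattern edge.
- The parents of $d_i$ are $d_{i-1}$ and $c_i$.
- The parents of $z$ are $d_m$ and $s'$.

Every acyclic choice is connected, minimal and Markovian. If $\nu'$ host vertices choose $\{s,s'\}$, its cycle rank is $\nu'+2m$.

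The parents of each $c_i$ are ancestors of $z$. The choice is therefore acyclic exactly when all these parents choose $\{s,s'\}$. Every class contains such a parent. For $r=\nu+2m\le4m$, the class $\mathcal E$ is thus nonempty exactly when one vertex per class suffices. This proves (a).

(b) Satisfiability is NP-hard for formulas in conjunctive normal form in which each variable occurs at most three times [13]. For the $i$th Boolean variable take scalars $x_i,\bar x_i,u_i,y_i$. For the $j$th clause take a scalar $c_j$. The lists are as follows.

- The variable $z$ has no parents, and it is the only parent of $x_i$, $\bar x_i$ and $u_i$.
- The parent set of $y_i$ is $\{x_i,u_i\}$ or $\{\bar x_i,u_i\}$.
- The parent set of $c_j$ is $\{\lambda,y_i\}$, for some literal $\lambda\in\{x_i,\bar x_i\}$ of the clause.

Every choice is acyclic, minimal and Markovian. Deleting $z$ leaves components of at most seven vertices.

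Regard the literal chosen by $y_i$ as false. A triangle occurs exactly when a clause chooses a false literal. Such a triangle is not $q$-faithful for $q\ge1$, because its vertices are pairwise independent. So $\mathcal E$ is nonempty exactly when the formula is satisfiable. □
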